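# Extension properties of smooth Mercer kernels on general domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou proved a derivative reproducing property for $C^{2s}$ Mercer kernels on a compact domain $X\subset\mathbb R^n$ without boundary regularity. We ask whether such a kernel, if it extends beyond $X$ as a $C^{2s}$ function, also extends as a $C^{2s}$ Mercer kernel. We show that it always extends as a $C^{s+1}$ Mercer kernel, and that the order $s+1$ is best possible. Thus $C^2$ kernels lose no smoothness on any domain, although in general no bounded linear operator can extend them. For every other order $r>1$, all $C^r$ kernels extend without loss if and only if $X$ is nowhere flat. For $1<r<2$ we characterize the individual kernels that extend, and find the exact loss on power cusps.

*MSC:* 46E22; 26B05; 68T05

*Keywords:* Mercer kernel; Derivative reproducing; Whitney extension; Markov inequality; Cusp

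## 1. Introduction

A *Mercer kernel* on a set $X\subseteq\mathbb R^n$ is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. The sections $K_x=K(x,\cdot)$ span a dense subspace of its reproducing kernel Hilbert space $\mathscr H_K$ [1].

Throughout, $X$ is compact and equals the closure of its nonempty interior $X^o$. Let $I_s=\{\alpha\in\mathbb Z_+^n:|\alpha|\le s\}$, and let $C^s(X)$ consist of the continuous functions whose derivatives up to order $s$ extend continuously from $X^o$ to $X$. Zhou [17, Theorem 1] proved that if $K\in C^{2s}(X\times X)$, then $\mathscr H_K\subset C^s(X)$, the functions $(D^\alpha K)_x=D^{(\alpha,0)}K(x,\cdot)$ with $\alpha\in I_s$ lie in $\mathscr H_K$, and

$$D^\alpha f(x)=\langle (D^\alpha K)_x,f\rangle_K\qquad\forall x\in X,\ f\in\mathscr H_K,\ \alpha\in I_s.\tag{1.1}$$

### 1.1. Kernels outside their domain

Other versions of this theorem assume a smooth Mercer kernel on an open set; see [13, Corollary 4.36] and [6, Proposition 9]. Zhou assumes positivity on $X$ only. Is this really more general?

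A kernel may fail to extend smoothly even as a function. That obstruction is described by Whitney's theorem [15], and it is absent when the inner and Euclidean distances on $X^o$ are comparable [16]. We ask about the part that concerns kernels.

*If a Mercer kernel on $X$ extends to a $C^r$ function on $\mathbb R^n\times\mathbb R^n$, how smooth can a positive semidefinite extension be?*

Such an extension continues every kernel expansion $\sum c_jK_{x_j}$ to inputs outside $X$ and preserves its Hilbert space norm.

### 1.2. Extension of functions and of kernels

The classical problem of Krein [9] and Rudin [11] asks for an extension that remains translation invariant. In our problem the constraint is smoothness. Fefferman, Israel and Luli [4] studied smooth extension under pointwise nonnegativity, and [2] treats propagation of smoothness within a set where positive definiteness is already known.

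The closest work is that of Frerick, Jordá and Wengenroth [5]. They proved that a single linear operator extends smooth functions from a compact set, with no loss at any order, exactly when the set satisfies a geometric condition of Jonsson, Sjögren and Wallin [7]. We call such sets *nowhere flat*. Applying their operator in both variables extends Mercer kernels from these sets. On other sets, Whitney's theorem applied to the feature map $x\mapsto K_x$ of a $C^{2s}$ kernel guarantees only $s$ derivatives in each variable. We know of no earlier result that improves on this or shows that a loss is necessary.

### 1.3. The loss of smoothness

Our first aim is the optimal result on a general domain: the order $2s$ becomes $s+1$ (Theorems 1 and 4). Our second aim is to identify the domains with no loss (Theorem 3). The condition of [5], which there governs a linear operator acting at all orders, turns out to govern the mere existence of Mercer extensions at any one order $r>1$, except $r=2$. The exception comes from (1.1).

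**Example 1** (*A quadratic cusp*). Let $X=\{(u,v):0\le u\le1,\ |v|\le u^2\}$. Every $C^2$ Mercer kernel on $X$ has a $C^2$ Mercer extension. Every $C^4$ Mercer kernel extends as a $C^4$ function and as a $C^3$ Mercer kernel, but some have no Mercer extension of order above $3.6$. For kernels of order $3/2$, the best order that can be guaranteed is exactly $4/3$.

## 2. Extending kernels from a general domain

For $r\ge0$ and a Banach space $E$, let $C^r(\mathbb R^n,E)$ be the space of maps with bounded, uniformly continuous derivatives up to order $\lfloor r\rfloor$. If $r\notin\mathbb Z$, the highest derivatives must also be Hölder continuous with exponent $r-\lfloor r\rfloor$. The norm is the maximum of the supremum norms and Hölder constants involved. Balls are closed. In this section, constants $C$ depend only on $n$ and the orders of smoothness.

**Definition 1.** Let $\mathcal M^r(X)$ be the set of Mercer kernels on $X$ that are restrictions of functions in $C^r(\mathbb R^{2n})$. A *$C^\rho$ Mercer extension* of $K$ is a Mercer kernel $\widetilde K\in C^\rho(\mathbb R^{2n})$ on $\mathbb R^n$ that equals $K$ on $X\times X$. It is *stable* if, for some $A$, we have $\|f\|_{C(\mathbb R^n)}\le A\|f\|_{C(X)}$ for all $f\in\mathscr H_{\widetilde K}$.

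Multiplying by a cutoff in each variable shows that extension to a neighborhood of $X$ is the same problem as extension to $\mathbb R^n$. For $K\in\mathcal M^r(X)$, we also write $K$ for a symmetric $C^r$ function extending it. Its derivatives on $X\times X$ do not depend on this choice, because $X^o$ is dense in $X$.

Let $\Lambda_m$ be the span of the functionals $f\mapsto D^\gamma f(p)$ with $p\in X$ and $\gamma\in I_m$. Write $\mathrm{ev}_p$ for evaluation at $p$, and $\|\mu\|_1$ for the sum of the absolute values of the coefficients of $\mu$. Put $K\mu(y)=\mu(K(\cdot,y))$. If $2m\le r$, then (1.1) reads

$$\mu(f)=\langle K\mu,f\rangle_K\qquad\forall\mu\in\Lambda_m,\ f\in\mathscr H_K.\tag{2.1}$$

Take a Whitney partition of unity on $\mathbb R^n\setminus X$ [12, Chapter VI], and keep the cubes of diameter at most $1$. This gives functions $\varphi_i\in C_c^\infty(\mathbb R^n\setminus X)$, points $p_i\in X$ and numbers $\delta_i\in(0,1]$ tending to $0$, such that

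$$\operatorname{supp}\varphi_i\subset B(p_i,C\delta_i),\qquad |D^\beta\varphi_i|\le C_\beta\delta_i^{-|\beta|}.$$

Each point lies in at most $C$ supports, and $\chi=1_X+\sum\varphi_i$ is smooth with $|D^\beta\chi|\le C_\beta$.

Following [5], we replace the derivatives in Whitney's formula by other functionals $\mu_{i,\alpha}$, $\alpha\in I_d$. Set

$$\mu_x=\mathrm{ev}_x\quad(x\in X),\qquad \mu_x=\sum_i\varphi_i(x)\sum_{\alpha\in I_d}\frac{(x-p_i)^\alpha}{\alpha!}\,\mu_{i,\alpha}\quad(x\notin X).\tag{2.2}$$

For any choice of functionals covered by (2.1), the kernel

$$\widetilde K(x,y)=\langle K\mu_x,K\mu_y\rangle_K=\mu_y(K\mu_x)\tag{2.3}$$

is positive semidefinite, has compact support and extends $K$. If the $\mu_x$ form a bounded subset of $\Lambda_0$, the stability inequality holds. Indeed, $f(x)=\mu_x(f|_X)$ holds for $f=\widetilde K_y$, and hence for every $f\in\mathscr H_{\widetilde K}$.

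Smoothness will follow from this form of Whitney's estimate.

**Lemma 1.** *Let $0\le\rho<d+1$ and $G\in C^\rho(\mathbb R^n,E)$. Suppose that $v_{i,\alpha}\in E$, $\alpha\in I_d$, satisfy*

$$\|v_{i,\alpha}-D^\alpha G(p_i)\|_E\le\varepsilon_i\delta_i^{\rho-|\alpha|},$$

*where $D^\alpha G$ is read as $0$ for $|\alpha|>\rho$. Assume that $(\varepsilon_i)$ is bounded, and that it tends to $0$ if $\rho$ is an integer. Put $P_i(x)=\sum_\alpha v_{i,\alpha}(x-p_i)^\alpha/\alpha!$. Then the map $F$ equal to $G$ on $X$ and to $\sum\varphi_iP_i$ off $X$ belongs to $C^\rho(\mathbb R^n,E)$, and*

$$\|F\|_{C^\rho}\le C\big(\|G\|_{C^\rho}+\sup_i\varepsilon_i\big).$$

**Proof.** We have $F=\chi G+\sum w_i$ with $w_i=\varphi_i(P_i-G)$. Let $m=\lfloor\rho\rfloor$, and let $\omega$ be the modulus of continuity of the derivatives of $G$ of order $m$. Put $\varepsilon_i'=\varepsilon_i+\omega(\delta_i)$ if $\rho=m$, and $\varepsilon_i'=\varepsilon_i+\|G\|_{C^\rho}$ otherwise. The Taylor and Leibniz formulas give

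$$\|D^\beta w_i\|_\infty\le C\varepsilon_i'\delta_i^{\rho-|\beta|}\qquad\forall\beta\in I_m.$$

Hence $\|w_i\|_{C^m}\to0$. By bounded overlap, $\sum w_i$ converges in $C^m$ with the required bound. If $\rho>m$, the same computation bounds the Hölder constants of the $m$th derivatives of $w_i$ by $C\varepsilon_i'$, and at most $C$ terms contribute to the increment between two given points. □

We now choose functionals that depend on the kernel.

**Theorem 1.** *Let $s\in\mathbb N$ and $K\in\mathcal M^{2s}(X)$. Then $K$ has a $C^{s+1}$ Mercer extension $\widetilde K$ with the following properties.*

(a) *$\|\widetilde K\|_{C^{s+1}(\mathbb R^{2n})}\le C\|K\|_{C^{2s}(\mathbb R^{2n})}$, where $C$ depends only on $n$ and $s$.*

(b) *$D^{(\alpha,\beta)}\widetilde K$ exists and is continuous for all $\alpha,\beta\in I_s$.*

(c) *If $s=1$, then $\widetilde K$ is stable.*

**Proof.** Assume $\|K\|_{C^{2s}}=1$. Then $\|K\mu\|_K\le\|\mu\|_1$ for $\mu\in\Lambda_s$. Let $E=C^{s-1}(X)$ with the norm $\max_{\gamma\in I_{s-1}}\|D^\gamma f\|_{C(X)}$. We construct one extension of the feature map that is $C^s$ with values in $\mathscr H_K$ and $C^{s+1}$ with values in $E$.

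*Step 1: Extending in each norm separately.* The map $G_1(x)=K(x,\cdot)|_X$ lies in $C^{s+1}(\mathbb R^n,E)$ and has norm at most $1$.

For $x,p\in X$ and $\alpha\in I_s$, define $R\in\Lambda_s$ by

$$R(f)=D^\alpha f(x)-\sum_{\gamma\in I_{s-|\alpha|}}D^{\alpha+\gamma}f(p)\frac{(x-p)^\gamma}{\gamma!}.$$

Let $\omega\le2$ be the modulus of continuity of the derivatives of $K$ of order $2s$. Taylor's formula in the first variable gives

$$|D^\beta(KR)(y)|\le C|x-p|^{s-|\alpha|}\omega(|x-p|)\qquad\forall y\in\mathbb R^n,\ |\beta|=s.$$

A second application, together with (2.1), gives

$$\|KR\|_K^2=R(KR)\le C|x-p|^{2(s-|\alpha|)}\omega(|x-p|).$$

So the family $\{(D^\alpha K)_p\}_{\alpha\in I_s}$ is bounded by $1$ in $\mathscr H_K$. Its Taylor remainders are at most $C|x-p|^{s-|\alpha|}$ and are uniformly $o(|x-p|^{s-|\alpha|})$. These are the hypotheses of Whitney's theorem [15], whose proof applies to maps into a Banach space [3, 3.1.14]. It provides $G_0\in C^s(\mathbb R^n,\mathscr H_K)$ of norm at most $C$, with $D^\alpha G_0(p)=(D^\alpha K)_p$ for $p\in X$ and $\alpha\in I_s$.

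*Step 2: Approximating the two highest derivatives.* Put

$$S_0=\{(D^\alpha K)_p:p\in X,\ |\alpha|=s\},\qquad S_1=\{(D^\alpha K)_p:p\in X,\ |\alpha|=s+1\}.$$

The set $S_0$ is a compact subset of the unit ball of $\mathscr H_K$, and $K\Lambda_0$ is dense in $\mathscr H_K$. The set $S_1$ is a compact subset of the unit ball of $E$. It lies in the closure of $K\Lambda_0$ in $E$: for $p\in X^o$ take difference quotients of $G_1$, and then use the density of $X^o$. Therefore the numbers

$$\varepsilon_i=\delta_i+\sup_{h\in S_0}\inf_{\nu\in\Lambda_0}\{\|h-K\nu\|_K+\delta_i\|\nu\|_1\}+\sup_{h\in S_1}\inf_{\nu\in\Lambda_0}\{\|h-K\nu\|_E+\delta_i\|\nu\|_1\}$$

are at most $3$ and tend to $0$.

*Step 3: Choosing the functionals.* Fix $i$ and $\alpha\in I_{s+1}$, and write $h=(D^\alpha K)_{p_i}$.

If $|\alpha|<s$, let $\mu_{i,\alpha}(f)=D^\alpha f(p_i)$, so that $K\mu_{i,\alpha}=h$.

If $|\alpha|=s+1$, Step 2 gives $\mu_{i,\alpha}\in\Lambda_0$ with

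$$\|h-K\mu_{i,\alpha}\|_E\le\varepsilon_i,\qquad\|K\mu_{i,\alpha}\|_K\le\|\mu_{i,\alpha}\|_1\le\varepsilon_i/\delta_i.\tag{2.4}$$

If $|\alpha|=s$, we need an error $o(\delta_i)$ in $E$, which compactness alone does not give. We use the argument of Novikoff's perceptron theorem [10]. Start with $\nu\in\Lambda_0$ such that $\|h-K\nu\|_K\le\varepsilon_i$ and $\|\nu\|_1\le\varepsilon_i/\delta_i$, and put $\tau=\varepsilon_i\delta_i$. As long as the residual $g=h-K\nu$ has $\|g\|_E>\tau$, there is $\lambda\in\Lambda_{s-1}$ with $\|\lambda\|_1=1$ and $\lambda(g)>\tau$. Replace $\nu$ by $\nu+\tau\lambda$. Since $g\in\mathscr H_K$, (2.1) gives

$$\|g-\tau K\lambda\|_K^2=\|g\|_K^2-2\tau\lambda(g)+\tau^2\|K\lambda\|_K^2\le\|g\|_K^2-\tau^2.$$

The process stops after at most $\varepsilon_i^2/\tau^2=\delta_i^{-2}$ steps. Its output $\mu_{i,\alpha}\in\Lambda_{s-1}$ satisfies

$$\|h-K\mu_{i,\alpha}\|_K\le\varepsilon_i,\qquad\|h-K\mu_{i,\alpha}\|_E\le\varepsilon_i\delta_i,\qquad\|\mu_{i,\alpha}\|_1\le2\varepsilon_i/\delta_i.\tag{2.5}$$

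*Step 4: Proving smoothness.* Define $\mu_x$ and $\widetilde K$ by (2.2) and (2.3) with $d=s+1$. Then $\mu_x\in\Lambda_{s-1}$. Since $s\ge1$, (2.4) and (2.5) give $\|\mu_x\|_1\le C$. For $s=1$ this is the condition for stability, which gives (c).

Let $F(x)=K\mu_x$. By (2.4) and (2.5), Lemma 1 applies to $v_{i,\alpha}=K\mu_{i,\alpha}$ in two ways: with $G_0$ and $\rho=s$, and with $G_1$ and $\rho=s+1$. Thus $F$ has norm at most $C$ in both $C^s(\mathbb R^n,\mathscr H_K)$ and $C^{s+1}(\mathbb R^n,E)$. The first property gives

$$D^{(\alpha,\beta)}\widetilde K(x,y)=\langle D^\alpha F(x),D^\beta F(y)\rangle_K\qquad\forall\alpha,\beta\in I_s.$$

This proves (b). Up to symmetry, the only derivatives of order at most $s+1$ that remain are $D^{(\alpha,0)}\widetilde K$ with $|\alpha|=s+1$. By the second property, they exist and

$$D^{(\alpha,0)}\widetilde K(x,y)=\mu_y(D^\alpha F(x)),$$

where $F$ is differentiated in $E$. This function is bounded by $C$ and is continuous in $x$, uniformly in $y$.

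For $g\in\mathscr H_K$, the function $y\mapsto\mu_y(g)=\langle F(y),g\rangle_K$ is continuous. As $\|\mu_y\|_1\le C$, the same is true of $y\mapsto\mu_y(g)$ for all $g$ in the closure of $\mathscr H_K$ in $E$. This closure contains $D^\alpha F(x)$, because $F$ takes values in $\mathscr H_K$. Hence $D^{(\alpha,0)}\widetilde K$ is jointly continuous. Since $\widetilde K$ has compact support, it lies in $C^{s+1}(\mathbb R^{2n})$ and (a) holds. □

## 3. Extension criteria for an individual kernel

Derivatives of order above half the smoothness of $K$ need not be bounded functionals on $\mathscr H_K$. They are still defined on kernel expansions, and their size there decides much about extension. From now on, constants may depend on $K$ and $X$.

For $K\in\mathcal M^\rho(X)$ and an integer $1\le k<\rho$, consider the inequality of Landau–Kolmogorov type

$$t^k\max_{|\alpha|=k}\|D^\alpha(K\lambda)\|_{C(X)}\le C\big(\|K\lambda\|_{C(X)}+t^\rho\|\lambda\|_1\big)\qquad\forall\lambda\in\Lambda_0,\ 0<t\le1.\tag{3.1}$$

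We shall use Bernstein's theorem on separate smoothness (see [8]): if $\rho>0$ is not an integer, a function that is $C^\rho$ in $x$ uniformly in $y$, and $C^\rho$ in $y$ uniformly in $x$, belongs to $C^\rho(\mathbb R^{2n})$, with the corresponding norm bound.

**Theorem 2.** *Let $\rho>1$ and $K\in\mathcal M^\rho(X)$.*

(a) *If $K$ has a $C^\rho$ Mercer extension, then (3.1) holds for $\rho/2\le k<\rho$.*

(b) *If $\rho\notin\mathbb N$, then $K$ has a stable $C^\rho$ Mercer extension if and only if (3.1) holds for all $1\le k<\rho$.*

(c) *If $1<\rho<2$, then $K$ has a $C^\rho$ Mercer extension if and only if (3.1) holds for $k=1$. In that case it has a stable one.*

**Proof.** (a) Let $\widetilde K$ be the extension and $|\alpha|=k$. Choose finitely many $a_l\in\mathbb R$ and $z_l\in\mathbb R^n$ with $\sum a_lP(z_l)=D^\alpha P(0)$ for all polynomials $P$ of degree at most $\lfloor\rho\rfloor$. For $x\in X$, put $\nu=\sum a_l\,\mathrm{ev}_{x+tz_l}$. The function $f=\widetilde K\lambda$ has $\|f\|_{C^\rho}\le C\|\lambda\|_1$, so Taylor's formula gives

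$$t^k|D^\alpha f(x)|\le|\nu(f)|+Ct^\rho\|\lambda\|_1.\tag{3.2}$$

The functional $\nu$ annihilates polynomials of degree less than $k$. Hence $\nu\otimes\nu$ annihilates polynomials in $2n$ variables of degree less than $2k$. Since $2k\ge\rho$,

$$\|\widetilde K\nu\|_{\widetilde K}^2=(\nu\otimes\nu)\widetilde K\le Ct^\rho.$$

Also $\|f\|_{\widetilde K}^2=\lambda(f)\le\|\lambda\|_1\|f\|_{C(X)}$. The Cauchy–Schwarz inequality yields

$$|\nu(f)|\le C\big(t^\rho\|\lambda\|_1\|f\|_{C(X)}\big)^{1/2}\le C\big(\|f\|_{C(X)}+t^\rho\|\lambda\|_1\big).$$

With (3.2), this is (3.1).

(b) For a stable extension we have $|\nu(f)|\le C\|f\|_{C(X)}$, so (3.2) gives (3.1) for every $k<\rho$.

Conversely, assume (3.1) for all these $k$. Fix $i$ and $\alpha$ with $|\alpha|=k$, and put $t=\delta_i$ and $h=t^k(D^\alpha K)_{p_i}$. Then $\lambda(h)=t^kD^\alpha(K\lambda)(p_i)$. By (3.1), the functional $(K\lambda,\lambda)\mapsto\lambda(h)$ has norm at most $C$ on a subspace of $C(X)\oplus\ell^1(X)$, normed by $\|f\|_{C(X)}+t^\rho\|\lambda\|_1$. Extend it by the Hahn–Banach theorem and take $\lambda=\mathrm{ev}_y$. We obtain a measure $m$ on $X$ of total variation at most $C$ with

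$$\Big|h(y)-\int_XK(x,y)\,dm(x)\Big|\le Ct^\rho\qquad\forall y\in X.$$

By uniform continuity of $K$, we may take $m$ finitely supported after doubling $C$. Then $\mu_{i,\alpha}=t^{-k}m\in\Lambda_0$ satisfies

$$\|\mu_{i,\alpha}\|_1\le C\delta_i^{-|\alpha|},\qquad\|K\mu_{i,\alpha}-(D^\alpha K)_{p_i}\|_{C(X)}\le C\delta_i^{\rho-|\alpha|}.$$

Use these functionals and $\mu_{i,0}=\mathrm{ev}_{p_i}$ in (2.2), with $d=\lfloor\rho\rfloor$. The $\mu_x$ are bounded in $\Lambda_0$. Lemma 1 with $G(x)=K(x,\cdot)|_X$ shows that $x\mapsto K\mu_x$ belongs to $C^\rho(\mathbb R^n,C(X))$. So the kernel (2.3) is $C^\rho$ in $x$, uniformly in $y$. By symmetry and Bernstein's theorem, it is a stable $C^\rho$ Mercer extension.

(c) This follows from (a) and (b), since $k=1$ is then the only order involved. □

## 4. Domains on which no smoothness is lost

**Definition 2** (*Jonsson, Sjögren and Wallin [7]*). The set $X$ is *nowhere flat* if there is $c>0$ such that, for every $p\in X$, $0<\delta\le1$ and unit vector $e$, some $x\in X\cap B(p,\delta)$ satisfies $|e\cdot(x-p)|\ge c\delta$.

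Lipschitz domains and the von Koch snowflake domain have this property, while outward cusps do not. By [7] (see also [5]), it implies the local Markov inequality

$$|D^\alpha P(p)|\le C_d\,\delta^{-|\alpha|}\max_{X\cap B(p,\delta)}|P|\tag{4.1}$$

for all polynomials $P$ of degree at most $d$, $p\in X$ and $0<\delta\le1$.

We first show how flat pieces of $X$ produce kernels that violate (3.1). Let $K_0(x,y)=\exp(-|x-y|^2)$ and $(f\otimes g)(x,y)=f(x)g(y)$.

**Lemma 2.** *Let $k$ be an integer with $r/2<k<r$. Suppose that points $x_j\in X$, unit vectors $e_j$ and numbers $0<\eta_j<\sigma_j\le4^{-j}$ satisfy*

$$|e_j\cdot(x-x_j)|\le\eta_j\qquad\forall x\in X\cap B(x_j,\sigma_j).\tag{4.2}$$

*Put $a_j=\sigma_j^{r-k}\eta_j^{k-r/2}$. Then there is a strictly positive definite $K\in\mathcal M^r(X)$, arbitrarily close to $K_0$ in $C^r$, with the following property. If $K$ has a $C^\rho$ Mercer extension with $k<\rho\le r$, then for every $N\in\mathbb N$ and all large $j$,*

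$$j^{-2}\sigma_j^{r-k}\le C_N\big(a_j^2+\sigma_j^N\big)^{1-k/\rho}.\tag{4.3}$$

**Proof.** Fix a ball $B(z,4c)\subset X$, a unit vector $e$, and $j_0\ge2$ with $2^{-j_0}<c$. For $j\ge j_0$, the ball $B(x_j,\sigma_j)$ is not contained in $X$, by (4.2). Hence it misses $B(z,2c)$.

Let $\psi$ be smooth, supported in the open unit ball and equal to $1$ near $0$. Let $\theta\in C_c^\infty(\mathbb R)$ equal $1$ on $[-1,1]$. With $\ell_j(x)=e_j\cdot(x-x_j)$ and $y_j=z+2^{-j}e$, define

$$g_j(x)=a_j\psi\Big(\frac{x-y_j}{\sigma_j}\Big),\qquad f_j(x)=\eta_j^{r/2-k}\ell_j(x)^k\psi\Big(\frac{x-x_j}{\sigma_j}\Big),\qquad f_j^*=f_j\,\theta(\ell_j/\eta_j),$$

$$L_j=g_j\otimes g_j+g_j\otimes f_j+f_j\otimes g_j+f_j^*\otimes f_j^*.$$

By (4.2), $f_j^*=f_j$ on $X$. Thus $L_j=(f_j+g_j)\otimes(f_j+g_j)$ on $X\times X$.

We have $a_j^2\le\sigma_j^r$ and $a_j\eta_j^{r/2-k}=\sigma_j^{r-k}$. So the derivatives of any order $m$ of the first three terms of $L_j$ are $O(\sigma_j^{r-m})$, and those of the last term are $O(\eta_j^{r-m})$. Hence $\|L_j\|_{C^r}\le C$. The kernel

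$$K=K_0+\sum_{j\ge j_0}j^{-2}L_j$$

therefore lies in $\mathcal M^r(X)$, is strictly positive definite on $X$, and is close to $K_0$ when $j_0$ is large.

Let $\lambda_j=\sum_{l=0}^N(-1)^l\binom Nl\mathrm{ev}_{y_j+l\sigma_je}$. For large $j$, its nodes lie in $B(z,2c)$ and avoid the supports of all $g_i$ with $i\ne j$. Also $\lambda_j(g_j)=a_j$. Consequently

$$K\lambda_j=j^{-2}a_j(f_j+g_j)+K_0\lambda_j,\qquad\|K_0\lambda_j\|_{C^k}\le C_N\sigma_j^N,\qquad\|\lambda_j\|_1=2^N.$$

On $X$ we have $|f_j|\le C\eta_j^{r/2}\le Ca_j$, so $\|K\lambda_j\|_{C(X)}\le C_N(a_j^2+\sigma_j^N)$. On the other hand, the $k$th derivative of $K\lambda_j$ at $x_j$ in the direction $e_j$ equals

$$k!\,j^{-2}\sigma_j^{r-k}+O(\sigma_j^N).$$

Theorem 2(a) with $t=(a_j^2+\sigma_j^N)^{1/\rho}$ now gives (4.3). □

**Theorem 3.** *Let $r>1$, and consider the following statements.*

(a) *$X$ is nowhere flat.*

(b) *There is a bounded linear operator $\mathcal E$ on $C^r(\mathbb R^{2n})$ such that $\mathcal EK$ depends only on $K|_{X\times X}$, agrees with $K$ there, and is a Mercer kernel on $\mathbb R^n$ whenever $K$ is one on $X$.*

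(c) *Every $K\in\mathcal M^r(X)$ has a $C^r$ Mercer extension.*

*If $r\ne2$, all three are equivalent. If $r=2$, then* (a) *and* (b) *are equivalent, and* (c) *always holds.*

**Proof.** Clearly (b) implies (c), and Theorem 1 gives (c) for $r=2$. Three implications remain. The first is the construction of [5], applied in both variables.

*Step 1: Proving that* (a) *implies* (b). Let $d=\lfloor r\rfloor$. By (4.1) and finite-dimensional duality, there are $\mu_{i,\alpha}\in\Lambda_0$, supported in $B(p_i,\delta_i)$, such that $\|\mu_{i,\alpha}\|_1\le C\delta_i^{-|\alpha|}$ and $\mu_{i,\alpha}(P)=D^\alpha P(p_i)$ whenever $\deg P\le d$.

Let $G\in C^\rho(\mathbb R^n,E)$ with $0\le\rho\le r$. Subtracting its Taylor polynomial at $p_i$ shows that $v_{i,\alpha}=\mu_{i,\alpha}(G)$ satisfies the hypothesis of Lemma 1, with $\varepsilon_i\le C\|G\|_{C^\rho}$. Hence $TG(x)=\mu_x(G)$ defines a bounded operator on each of these spaces.

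Put $\mathcal EK(x,y)=(\mu_x\otimes\mu_y)K$. Only boundedness on $C^r$ needs proof. If $r$ is an integer and $m\in\{0,\dots,r\}$, then $x\mapsto K(x,\cdot)$ belongs to $C^m(\mathbb R^n,C^{r-m}(\mathbb R^n))$. The operator $T$ is bounded on this space when applied in either variable. So all derivatives of $\mathcal EK$ up to order $r$ are continuous and bounded by $C\|K\|_{C^r}$. If $r$ is not an integer, use $C^r(\mathbb R^n,C^0(\mathbb R^n))$ in the same way, exchange the variables, and apply Bernstein's theorem.

*Step 2: Proving that* (c) *implies* (a) *for $r\ne2$.* Suppose that (a) fails. For each $j$, there are $x_j\in X$, a unit vector $e_j$ and $\delta\le1$ such that $|e_j\cdot(x-x_j)|\le8^{-j}\delta$ on $X\cap B(x_j,\delta)$. Then (4.2) holds with

$$\sigma_j=4^{-j}\delta,\qquad\eta_j=2^{-j}\sigma_j.\tag{4.4}$$

Since $r>1$ and $r\ne2$, the integer $k=\lfloor r/2\rfloor+1$ lies in $(r/2,r)$. In Lemma 2 we have $a_j^2=\sigma_j^r2^{-j(2k-r)}\ge\sigma_j^{2k}$. If its kernel had a $C^r$ Mercer extension, then (4.3) with $N=2k$ would give

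$$j^{-2}\le C\,2^{-j(2k-r)(1-k/r)}$$

for all large $j$. This is impossible.

*Step 3: Proving that* (b) *implies* (a) *for $r=2$.* Write $u\odot v=u\otimes v+v\otimes u$ for $u,v\in C^2(\mathbb R^n)$. If $y\in X$ and $u(y)=0$, then the Mercer kernel $\mathcal E(u\otimes u)$ vanishes at $(y,y)$, and hence on $\mathbb R^n\times\{y\}$. By polarization,

$$\mathcal E(u\odot v)(\cdot,y)=0\qquad\text{if }y\in X\text{ and }u(y)=v(y)=0.\tag{4.5}$$

Suppose that (a) fails. With (4.4) and the notation from the proof of Lemma 2, put, for large $j$,

$$f=\ell_j\,\psi\Big(\frac{\cdot-x_j}{\sigma_j}\Big),\qquad f^*=f\,\theta(\ell_j/\eta_j),\qquad g=\psi\Big(\frac{\cdot-z}{\eta_j}\Big).$$

Let $A=\mathcal E(f\odot g)=\mathcal E(f^*\odot g)$ and $w=A(\cdot,z)$. The second expression gives $\|A\|_{C^2}\le C/\eta_j$. By (4.5), $A(\cdot,z\pm\eta_je)=0$. A second difference in the second variable therefore gives $\|w\|_\infty\le C\eta_j$.

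Applying (4.5) to $f$ and $g-1$ shows that $w=\mathcal E(f\odot1)(\cdot,z)$. Thus $\|w\|_{C^2}\le C/\sigma_j$. Finally, $w=f$ on $X$, so $\nabla w(x_j)=e_j$. Landau's inequality on $\mathbb R^n$ yields

$$1\le\|\nabla w\|_\infty^2\le C\|w\|_\infty\|w\|_{C^2}\le C\eta_j/\sigma_j=C\,2^{-j},$$

a contradiction. □

## 5. The loss at a cusp

For a continuous increasing function $\phi$ with $\phi(0)=0$, let

$$X_\phi=\{(u,v):0\le u\le1,\ |v|\le\phi(u)\}.$$

An infinitely flat cusp was used by Tidten [14] to rule out continuous linear extension operators for $C^\infty$ functions. Here it shows that the order in Theorem 1 is optimal. For $s=1$, optimality is immediate.

**Theorem 4.** (a) *Let $\phi(u)=\exp(-1/u)$ and $s\ge2$. Some $K\in\mathcal M^{2s}(X_\phi)$ has no $C^\rho$ Mercer extension for any $\rho>s+1$.*

(b) *Let $\phi(u)=u^q$ with $q>1$, and let $k$ be an integer with $r/2<k<r$. Some $K\in\mathcal M^r(X_\phi)$ has no $C^\rho$ Mercer extension for any*

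$$\rho>\rho_k:=k+\frac{k(r-k)}{r-k+q(2k-r)}.$$

(c) *For $1<r<2$, the bound in* (b) *is attained: every $K\in\mathcal M^r(X_\phi)$ has a stable $C^{\rho_1}$ Mercer extension.*

*The kernels in* (a) *and* (b) *can be taken strictly positive definite and arbitrarily close to the Gaussian kernel.*

**Proof.** For (a) and (b), apply Lemma 2 with $x_j=0$, $e_j=(0,1)$, $\sigma_j=4^{-j}$ and $\eta_j=\phi(\sigma_j)$. In (a) take $r=2s$ and $k=s+1$. Both thresholds are below $r$, so it suffices to consider $\rho\le r$.

In (a), $a_j=O(\sigma_j^N)$ for every $N$. So (4.3) fails as soon as $N(1-k/\rho)>r-k$.

In (b), $a_j^2=\sigma_j^{2(r-k)+q(2k-r)}$. For large $N$, (4.3) forces

$$r-k\ge\big(2(r-k)+q(2k-r)\big)(1-k/\rho),$$

which is equivalent to $\rho\le\rho_k$.

For (c), let $X=X_\phi$, $x\in X$ and $0<\sigma\le1$. The set $X\cap B(x,C\sigma)$ contains a ball $B(z,\eta)$ with $\eta=c\sigma^q$, where $c$ and $C$ depend only on $q$. Let $f=K\lambda$ with $\lambda\in\Lambda_0$, and let $e$ be a unit vector. Since $\|f\|_{C^r}\le C\|\lambda\|_1$,

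$$|e\cdot\nabla f(x)|\le\eta^{-1}|f(z+\eta e)-f(z)|+C\sigma^{r-1}\|\lambda\|_1.$$

The quantity $\|K_{z+\eta e}-K_z\|_K^2$ is a mixed second difference of $K$, so it is at most $C\eta^r$. Using $\|f\|_K^2\le\|\lambda\|_1\|f\|_{C(X)}$, we obtain

$$|\nabla f(x)|\le C\sigma^{q(r/2-1)}\big(\|\lambda\|_1\|f\|_{C(X)}\big)^{1/2}+C\sigma^{r-1}\|\lambda\|_1.$$

Put $t=\sigma^{r-1+q(2-r)}$. Then $t\sigma^{r-1}=t^{\rho_1}$ and $t\sigma^{q(r/2-1)}=t^{\rho_1/2}$. Multiplying the last inequality by $t$ gives (3.1) with $k=1$ and $\rho=\rho_1\in(1,r)$. Theorem 2(c) completes the proof. □

For $r=2s\ge4$, we have $\rho_{s+1}<s+2$ exactly when $q>s(s-1)/2$. So $s+1$ is already the best integer order on these power cusps. For $r>2$, we have not determined the best fractional order on a power cusp, nor a criterion for an individual kernel without the requirement of stability.
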